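# Estimating a scalar diffusion with a spectral gap below the sampling distance: exact minimax rates without smoothness

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62M05, 62G20, 60J60.

*Key words and phrases.* Diffusion process, low-frequency observation, ranks, copula, Siegmund duality, minimax rate.

## Abstract

A stationary scalar diffusion is observed at the times $0,\Delta,\dots,N\Delta$. We determine how well its law can be estimated at time lags that are never observed. Consider all regular diffusions with atomless marginal law, relaxation time at most $\tau$, and sign autocorrelation at lag $\Delta$ at least $\rho\in(0,e^{-\Delta/\tau})$. Over this class the minimax risk for the distribution function of $(X_0,X_t)$ in supremum norm has the exact order $\min\{1,\Delta/(t\sqrt N)\}$ for $0<t\le\Delta$. Neither smoothness, ellipticity nor discreteness of the spectrum is assumed, and the state space may be the real line. The rate is attained by a birth–death chain, fitted to the ranks by a linear programme and one scalar equation. The same chain estimates every fixed finite-dimensional distribution function at the rate $N^{-1/2}$.

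## 1 Introduction

Scalar diffusions serve as models for interest rates, volatilities and reaction coordinates, most often in the form

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\ge0. \tag{1.1}$$

One reason for preferring them to time series models is that they make statements about all horizons. From daily data one may ask for the probability of a given move within an hour. We study to what extent observations $(X_{m\Delta})_{0\le m\le N}$ with fixed $\Delta>0$ support such statements when the coefficients have no known form or regularity.

Parametric models can be estimated from such data at the rate $N^{-1/2}$, see e.g. (Kessler and Sørensen 1999). This remains true for the parameters of a diffusion observed through an unknown monotone transformation (Bu, Hadri, and Kristensen 2021). The fully nonparametric theory starts from the spectral identification formula of (Hansen, Scheinkman, and Touzi 1998). For reflected diffusions of regularity $s$, the minimax rate $N^{-s/(2s+3)}$ for the volatility was found in (Gobet, Hoffmann, and Reiß 2004). Later work covers random sampling (Chorowski and Trabs 2016), both sampling regimes at once (Chorowski 2018), Bayesian methods (Nickl and Söhl 2017) and higher dimensions (Nickl 2024; Alberti, Barnes, Jambhale, and Nickl 2024). These nonparametric results concern bounded domains and regular, uniformly elliptic coefficients.

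The real line was treated in (Reiß 2004), our starting point. There the process is transformed by its invariant distribution function, which amounts to working with ranks. The rate $N^{-s/(2s+3)}$ is obtained on compact sets for a known invariant law, a discrete spectrum and a first eigenfunction of moderate growth. The bound is not uniform in the coefficients, and the separation of the eigenvalues is named there as an obstacle to a minimax theory.

We show that the same transformation leads to a minimax theory without any regularity, provided the target is the law of the process. Two quantitative assumptions are made. The diffusion is not too slow, meaning that its relaxation time is at most $\tau$. It is also not too fast, meaning that the signs of two consecutive observations, centred at the median, have correlation at least $\rho$. Every regular stationary diffusion with atomless marginal law and a spectral gap satisfies both for some $\tau$ and $\rho>0$. For $\rho<e^{-\Delta/\tau}$ and the distribution function $F_t$ of $(X_0,X_t)$ we prove

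$$\inf_{\hat F}\ \sup_X\ \mathbb E\|\hat F-F_t\|_\infty\ \sim\ \min\Big\{1,\frac{\Delta}{t\sqrt N}\Big\},\qquad 0<t\le\Delta. \tag{1.2}$$

Every fixed lag is thus estimable at the parametric rate, and over this class the data resolve the dynamics down to the time scale $\Delta/\sqrt N$ and no further. For general reversible Markov processes under the same two assumptions, uniform consistency already fails at $t=\Delta/\log N$. We know of no earlier root-$N$ bound at unobserved lags when both coefficients are nonparametric, even if they are smooth.

The method rests on three observations. (a) After the transformation, the inverse of the generator depends linearly on a single measure, the scale measure. (b) The generator commutes with the transition operator, which gives a linear equation for this measure. (c) This equation is the detailed balance condition of a dual diffusion. Commutation as a source of estimating equations goes back to (Hansen and Scheinkman 1995), and the duality to (Siegmund 1976) and (Cox and Rösler 1984). Convex fitting of generators, based on estimated eigenpairs, appears in (Crommelin and Vanden-Eijnden 2006). Copulas of diffusions are studied in (Bibbona, Sacerdote, and Torre 2016).

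There are two main difficulties. (1) Eigenvalues may be absent or arbitrarily close to each other. We therefore invert the linear equation by a Doeblin argument for the dual process, which uses no eigenfunctions. (2) Passing from lag $\Delta$ to lag $t$ means taking a fractional power of an operator, which in general is only Hölder continuous. We differentiate along segments of scale measures instead, and bound the derivative by a universal multiple of $1/t$. Together the two steps show that on our class the copula at any lag is a Lipschitz function of the copula at lag $\Delta$.

The model and its dual are described in Section 2. Section 3 contains the estimator and the main theorems, and Section 4 the proofs. We write $A\lesssim B$ if $A\le\Lambda B$ with a constant $\Lambda$ depending only on $\tau/\Delta$, $\rho$ and fixed exponents, and $A\sim B$ if also $B\lesssim A$. The scalar product of $L^2(0,1)$ is $\langle\cdot,\cdot\rangle$, and $L^2_0$ is the subspace of functions with mean zero. Second derivatives in space are understood as measures.

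## 2 The diffusion model

For the facts on one-dimensional diffusions used below we refer to (Itô and McKean 1965). Let $X$ be a regular, conservative and stationary diffusion on an interval, bounded or not, whose invariant distribution function $M$ is continuous. Then $Y_t=M(X_t)$ is a diffusion with uniform invariant law and generator

$$L=\frac{d}{dy}\frac{d}{d\nu},$$

with zero flux at both ends. The *scale measure* $\nu$ is a Radon measure on $(0,1)$ with full support and no atoms. For a solution of (1.1) with invariant density $\mu$, it has the Lebesgue density $2/(\sigma\mu)^2\circ M^{-1}$. In general it may be singular and have infinite mass.

For $u,v\in(0,1)$ put

$$w(u)=u(1-u),\qquad e_u=\mathbf 1_{(u,1)}-(1-u),\qquad k(u,v)=\langle e_u,e_v\rangle=u\wedge v-uv .$$

Note that $k(u,v)\le w(u)\wedge w(v)$. For $f\in L^2_0$ let $Jf(y)=\langle e_y,f\rangle=\int_y^1f$. The equation $-Lg=f$ means $dg=Jf\,d\nu$. Hence the inverse $G_\nu$ of $-L$ on $L^2_0$ is given by

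$$\langle f_1,G_\nu f_2\rangle=\int Jf_1\,Jf_2\,d\nu. \tag{2.1}$$

Its norm is the *relaxation time*, the reciprocal of the spectral gap.

We call any Radon measure $\nu$ on $(0,1)$ *admissible* if (2.1) defines a bounded operator. For such a measure we set

$$P_t=\exp(-t/G_\nu),\qquad c_t(u,v)=\langle e_u,P_te_v\rangle,\qquad r_\nu(t)=4c_t(\tfrac12,\tfrac12),$$

where $e^{-t/0}=0$ and $P_t$ is extended to $L^2(0,1)$ by $P_t1=1$. For the scale measure of $X$, the function $C_t(u,v)=uv+c_t(u,v)$ is the copula of $(X_0,X_t)$. The *sign autocorrelation* $r_\nu(t)$ is the correlation of the signs of $Y_0-\frac12$ and $Y_t-\frac12$.

**2.1 Definition.** *For $\tau,\rho>0$ the class $\mathcal D=\mathcal D(\tau,\rho)$ consists of all diffusions $X$ as above with $\|G_\nu\|\le\tau$ and $r_\nu(\Delta)\ge\rho$.*

We always have $0<r_\nu(\Delta)\le\exp(-\Delta/\|G_\nu\|)$. So each such diffusion with a spectral gap belongs to one of these classes, while $\mathcal D$ is empty for $\rho>e^{-\Delta/\tau}$. The definition involves $\nu$ only and puts no further condition on $M$. It admits the models of (Reiß 2004), and also processes with essential spectrum such as $dX_t=-\operatorname{sgn}(X_t)\,dt+dW_t$.

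Let now $\nu$ be admissible with full support; atoms are allowed. The *dual diffusion* $Z$ has the generator $\frac{d}{d\nu}\frac{d}{dy}$ and is absorbed if it reaches $0$ or $1$. It is a bounded martingale with Green function $k$. On $(0,1)$ it has a continuous symmetric transition density $q_t$ with respect to $\nu$, and we write $Q_tF=\int q_t(\cdot,y)F(y)\,\nu(dy)$. The next statement is a form of Siegmund duality.

**2.2 Proposition.** *If $\nu$ is admissible with full support, then for $t>0$*

$$c_t(u,v)=\int k(u,y)\,q_t(y,v)\,\nu(dy),\qquad q_t(u,v)=-\partial_tc_t(u,v). \tag{2.2}$$

*In particular, $0\le c_t\le k$, and $c_t$ is concave and $1$-Lipschitz in each variable. Moreover $|P_te_v|\le1$, and $P_t$ preserves monotonicity.*

*Proof.* The map $J:L^2_0\to L^2(\nu)$ is bounded and injective, and $G_\nu=J^*J$. The operator $T=JJ^*$ on $L^2(\nu)$ has the kernel $k$. It is therefore the Green operator of $Z$, and $Q_t=\exp(-t/T)$. For continuous $\varphi$ we have $J\varphi(G_\nu)=\varphi(T)J$.

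The choice $\varphi(x)=e^{-t/x}$ gives $JP_t=Q_tJ$, which is the first formula. The choice $\varphi(x)=x^{-1}e^{-t/x}$ gives $Q_t=J(-LP_t)J^*$, which is the second. Both hold everywhere by continuity. Finally, $c_t(\cdot,v)$ is a sub-probability mixture of the functions $k(\cdot,y)$, it decreases in $t$, and its derivative is $-P_te_v$. This implies the remaining assertions. □

## 3 Construction of the estimators

Put $n=N+1$ and let $R_0,\dots,R_N$ be the ranks of the observations. Almost surely there are no ties. With $R_{N+1}:=R_0$ define the centred empirical copula on the grid by

$$c^N\Big(\frac in,\frac jn\Big)=\frac1n\sum_{m=0}^N\mathbf 1\{R_m\le i,\ R_{m+1}\le j\}-\frac{ij}{n^2},\qquad 0\le i,j\le n,$$

and extend it by bilinear interpolation. It vanishes on the boundary of the unit square.

**3.1 Definition.** *Let $\gamma=1/12$. For a function $g$ on $(0,1)^2$ and a measure $\nu$ on $(0,1)$ put*

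$$\|g\|_*=\sup_{u,v}\frac{|g(u,v)|}{w(u)^\gamma w(v)^\gamma},\qquad [\nu]=\sup_{0<x\le1/2}x\,\nu([x,1-x]),$$

$$K_\nu g(u,v)=\int\big(k(u,y)g(y,v)-g(u,y)k(y,v)\big)\,\nu(dy).$$

If $c_\Delta$ belongs to the observed diffusion and $\nu'$ is any admissible measure, then (2.1) gives

$$K_{\nu'}c_\Delta(u,v)=\langle e_u,(G_{\nu'}P_\Delta-P_\Delta G_{\nu'})e_v\rangle .$$

The true scale measure thus solves the linear equation $K_\nu c_\Delta=0$. So do its multiples, and the time scale has to be fitted separately. This leads to the following procedure.

1. Compute $c^N$ from the ranks.

2. Among the measures $\nu'=\sum_{j=1}^{n-1}\nu'_j\delta_{j/n}$ with $\nu_j'\ge n^{-2}$ and $\int w^2d\nu'\ge1$, find a minimiser $\tilde\nu$ of
$$\|K_{\nu'}c^N\|_*+n^{-1/2}[\nu']. \tag{3.1}$$
If there are several, take the lexicographically smallest.

3. Put $\hat\nu=\lambda\tilde\nu$, where $\lambda>0$ solves $r_{\lambda\tilde\nu}(\Delta)=4c^N(\frac12,\frac12)$. The left side is strictly increasing in $\lambda$. If there is no solution, take $\lambda=1$.

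4. Let $\hat X$ be the stationary birth–death chain on the ordered observations $X_{(1)}<\dots<X_{(n)}$ which jumps between $X_{(j)}$ and $X_{(j+1)}$ at the rate $n/\hat\nu_j$ in either direction.

The function $K_{\nu'}c^N$ is bilinear on each grid cell and $w^\gamma$ is concave. Hence the norm in (3.1) is a maximum over interior grid points, and so is $[\nu']$. Step 2 is therefore a linear programme with $O(N)$ variables and $O(N^2)$ constraints. The procedure uses neither $\tau$ and $\rho$ nor a smoothing parameter.

Identify $X_{(j)}$ with the cell $((j-1)/n,j/n)$. On step functions with mean zero, $-G_{\hat\nu}$ is then the inverse of the generator of $\hat X$. Thus $\hat P_t=\exp(-t/G_{\hat\nu})$ acts on step functions as the semigroup of $\hat X$. We write $\hat{\mathbb P}$ for the law of this chain, given the data.

Our first result is deterministic. In both of the next two theorems, $\Lambda$ depends only on $\tau/\Delta$ and $\rho$.

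**3.2 Theorem.** *The copulas of any two diffusions $X,X'\in\mathcal D(\tau,\rho)$ satisfy*

$$\|C_t-C_t'\|_\infty\le\Lambda\,\frac\Delta t\,\|C_\Delta-C'_\Delta\|_*\qquad\text{for all }t>0.$$

Its statistical counterpart is our main result.

**3.3 Theorem.** *For every $X\in\mathcal D(\tau,\rho)$ and $N\ge2$ there is a random variable $\zeta$ with $\mathbb E\zeta\le\Lambda N^{-1/2}$ such that almost surely, for all $m\ge1$ and all $0\le t_1<\dots<t_m$,*

$$\sup_{x\in\mathbb R^m}\Big|\hat{\mathbb P}(\hat X_{t_i}\le x_i,\ i\le m)-\mathbb P(X_{t_i}\le x_i,\ i\le m)\Big|\le\zeta\Big(m+\sum_{i=1}^{m-1}\frac{\Delta}{t_{i+1}-t_i}\Big).$$

For $m=2$ and lags up to $\Delta$, this is optimal both in $N$ and in the lag.

**3.4 Theorem.** *Suppose $0<\rho<e^{-\Delta/\tau}$ and let $F_t(x,x')=\mathbb P(X_0\le x,X_t\le x')$. Uniformly in $N\ge2$ and $0<t\le\Delta$,*

$$\inf_{\hat F}\sup_{X\in\mathcal D(\tau,\rho)}\mathbb E\|\hat F-F_t\|_\infty\sim\min\Big\{1,\frac\Delta{t\sqrt N}\Big\},$$

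*where the infimum is over all estimators based on $(X_{m\Delta})_{0\le m\le N}$. The lower bound already holds for the reflected diffusions on $[0,1]$ in $\mathcal D(\tau,\rho)$ with uniform invariant law and infinitely differentiable coefficients.*

**3.5 Remark.** (i) The diffusion hypothesis cannot be replaced by reversibility. Consider the process on $(0,1)$ which is redrawn uniformly at the rate $1/\tau$, and redrawn uniformly within its current half at a further rate $\lambda$. It has relaxation time $\tau$ and sign autocorrelation $e^{-\Delta/\tau}$. Compare the rates $\lambda$ and $2\lambda$, where $e^{-\lambda\Delta}=1/N$. The two samples can be coupled to agree with probability at least $(1-1/N)^N\ge1/4$. The two values of $C_t(\frac14,\frac14)$ differ by $\frac18e^{-t/\tau}(N^{-t/\Delta}-N^{-2t/\Delta})$. So the rate $N^{-1/2}$ is impossible for $t<\Delta/2$, and uniform consistency fails at $t=\Delta/\log N$.

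(ii) The lower bound on the sign autocorrelation cannot be dropped. Take two Ornstein–Uhlenbeck processes with standard normal marginal law and lag-$\Delta$ correlations $N^{-1/2}$ and $N^{-1}$. Their samples have bounded Kullback–Leibler divergence, but their lag-$t$ correlations differ by $N^{-t/(2\Delta)}-N^{-t/\Delta}$.

(iii) We make no pointwise statement about $\sigma$, which need not exist in $\mathcal D$. The proof does give $\int\Phi\,d(\hat\nu-\nu)=O_P(N^{-1/2})$, uniformly over $\mathcal D$ and over the unit ball of the space $\mathcal V$ defined below. For (1.1) these are the functionals $\int2\Phi(M(x))\sigma^{-2}(x)\mu^{-1}(x)\,dx$. Limit distributions and efficiency are not addressed here.

## 4 Mathematical results

By rescaling time we assume $\Delta=1$. We write $c=c_1$ and $Q=Q_1$, and fix $\theta=\gamma/4$.

**4.1 Lemma.** *An admissible measure satisfies $[\nu]\le2\|G_\nu\|$ and*

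$$\int_{\{w\le x\}}w^\beta\,d\nu\lesssim[\nu]\,x^{\beta-1}\quad(\beta>1), \tag{4.1}$$

$$\int k(u,y)w(y)^\beta\,\nu(dy)\lesssim[\nu]\,w(u)^\beta\quad(0<\beta<1), \tag{4.2}$$

$$\|K_\nu g\|_*\lesssim[\nu]\,\|g\|_*. \tag{4.3}$$

*For $X\in\mathcal D$ we have $\rho/4\le\int w^2d\nu\lesssim1$.*

*Proof.* Choose $f$ such that $Jf$ equals $1$ on $[x,1-x]$ and is linear on the two remaining intervals. Then $\langle f,f\rangle=2/x$, and (2.1) gives the first claim.

The set $\{2^{-i-1}<w\le2^{-i}\}$ has mass at most $2^{i+1}[\nu]$, and on it $k(u,\cdot)\le w(u)\wedge2^{-i}$. Summing over $i$ gives (4.1) and (4.2). Then (4.3) follows from (4.2) with $\beta=\gamma$. For $X\in\mathcal D$ the upper bound follows from (4.1), and

$$\int w^2d\nu\ge\langle e_{1/2},G_\nu e_{1/2}\rangle=\int_0^\infty c_t(\tfrac12,\tfrac12)\,dt\ge\rho/4. \qquad\square$$

We need two kinds of test functions. For $0<\beta<1$ let $W_\beta$ consist of the functions $F=\int k(\cdot,z)\,m_F(dz)$, where $m_F=-F''$ is a locally finite signed measure with

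$$\|F\|_{W_\beta}:=\int w^\beta\,d|m_F|<\infty .$$

From $k(y,z)\le w(y)^{1-\beta}w(z)^\beta$ and $|\partial_yk(y,z)|\le(w(z)/w(y))^\beta$ we get

$$|F|\le\|F\|_{W_\beta}\,w^{1-\beta},\qquad|F'|\le\|F\|_{W_\beta}\,w^{-\beta}. \tag{4.4}$$

Conversely, a continuous function which vanishes at $0$ and $1$ and has $\int w^\beta|F''|<\infty$ lies in $W_\beta$.

Let $\mathcal V$ consist of the continuous functions $\Phi$ with $\Phi=o(w)$ at both ends and

$$\|\Phi\|_{\mathcal V}:=\int w^{\theta-1}|\Phi''|<\infty .$$

Integration from the nearer end gives $|\Phi'|\lesssim\|\Phi\|_{\mathcal V}w^{1-\theta}$ and $|\Phi|\lesssim\|\Phi\|_{\mathcal V}w^{2-\theta}$. The dual norm is denoted by $\|\cdot\|_{\mathcal V'}$. By (4.1) we have $\|\nu\|_{\mathcal V'}\lesssim[\nu]$.

**4.2 Lemma.** *Let $X\in\mathcal D$, and let $R=\sum_{j\ge1}Q_j$ be the operator with kernel $\bar q=\sum_{j\ge1}q_j$.*

*(a) For $0<\beta<1$ we have $\|QF\|_{W_\beta}\le\|F\|_{W_\beta}$ and $\|RF\|_{W_\beta}\lesssim\|F\|_{W_\beta}$.*

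*(b) For all $u,v\in(0,1)$ we have $\bar q(u,v)\ge\rho\tau^{-1}w(u)w(v)$.*

*(c) If $E\gtrsim w$ and $\|E\|_{W_\theta}\lesssim1$, then $\|\Phi/E\|_{W_\gamma}\lesssim\|\Phi\|_{\mathcal V}$ for $\Phi\in\mathcal V$.*

*Proof.* (a) By (2.2), $\|Q_tF\|_{W_\beta}\le\int Q_tw^\beta\,d|m_F|$. Since $w^\beta$ is concave and $Z$ is a martingale, $Q_tw^\beta$ decreases in $t$. Hence $Qw^\beta\le w^\beta$, and by (4.2)

$$Rw^\beta\le\int_0^\infty Q_tw^\beta\,dt=\int k(\cdot,y)w(y)^\beta\,\nu(dy)\lesssim w^\beta .$$

(b) Let $T_u$ and $T_v$ be the hitting times of $\frac12$ for independent copies of $Z$ started at $u$ and $v$. As $Z$ is in natural scale, $\mathbb P(T_u<\infty)\ge2w(u)$. The strong Markov property gives

$$q_t(u,v)\ge\mathbb E[q_{t-T_u}(\tfrac12,v);\,T_u<t].$$

This holds first for $\nu$-almost all $v$, and then for all $v$ by continuity and Fatou's lemma. By symmetry we can apply it again in the second variable. With $S=T_u+T_v$ we obtain

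$$q_t(u,v)\ge\mathbb E\big[q_{t-S}(\tfrac12,\tfrac12);\,S<t\big]. \tag{4.5}$$

By the spectral theorem, $q_s(\frac12,\frac12)=\langle e_{1/2},-LP_se_{1/2}\rangle$ decreases in $s$, and at $s=1$ it is at least $c(\frac12,\frac12)/\tau\ge\rho/(4\tau)$. If $S<\infty$, some integer $j\ge1$ satisfies $0<j-S\le1$. Summing (4.5) over $t=1,2,\dots$ proves (b).

(c) Let $\|\Phi\|_{\mathcal V}=1$. The quotient vanishes at both ends. By the Leibniz rule and (4.4),

$$|(\Phi/E)''|\lesssim w^{-1}|\Phi''|+w^{-\theta}|E''|+w^{-1-3\theta}\,dy .$$

The integral of $w^\gamma=w^{4\theta}$ against each term is bounded. □

The first of our two main estimates says that an approximate solution of the commutation equation is close to a multiple of the scale measure.

**4.3 Proposition.** *Let $X\in\mathcal D$ have the scale measure $\nu$. For every admissible $\nu'$ there is $a\ge0$ with*

$$\|\nu'-a\nu\|_{\mathcal V'}\lesssim\|K_{\nu'}c\|_* .$$

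The proof uses a bound which will also be needed for the second main estimate. It is a special case of the analyticity of symmetric Markov semigroups on $L^p$ (Stein 1970). We include a short proof which shows that the constants are universal.

**4.4 Lemma.** *Let $\nu$ be admissible with full support. For $j\ge1$, $t>0$ and $v\in(0,1)$ put $f_j=(-L)^jP_te_v$ and $F_j=Jf_j$. Then $F_j''=-F_{j+1}\,\nu$, and for $2\le p<\infty$*

$$\|f_j\|_{L^p}\lesssim t^{-j},\qquad|F_j|\lesssim t^{-j}w^{1-1/p},\qquad\int w^{\theta-1}F_{j+1}^2\,d\nu\lesssim t^{-2j-1}.$$

*The constants depend only on $j$ and $p$.*

*Proof.* The first claim follows from $F_j=JG_\nu f_{j+1}=\int k(\cdot,y)F_{j+1}(y)\,\nu(dy)$.

For a set $U\subset(0,1)$ of Lebesgue measure $|U|$, consider $\varphi(s)=\langle\mathbf 1_U,P_se_v\rangle$ on $[t,\infty)$. We have $|\varphi|\le|U|$ by Proposition 2.2, and $|\varphi^{(m)}|\lesssim t^{-m}|U|^{1/2}$ by the spectral theorem. The Landau–Kolmogorov inequality on a half-line states that $\|\varphi^{(j)}\|_\infty\lesssim\|\varphi\|_\infty^{1-j/m}\|\varphi^{(m)}\|_\infty^{j/m}$ for $j<m$. It yields

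$$\Big|\int_Uf_j\Big|\lesssim t^{-j}|U|^{1-j/(2m)}.$$

Taking $U=\{\pm f_j>x\}$ gives $|U|\lesssim(t^jx)^{-2m/j}$. With $2m/j>p$ the $L^p$ bound follows. Hölder's inequality then gives the bound on $F_j$.

For the last estimate fix $p>2/\theta$ and put $H=(w+\eta)^{\theta-1}F_{j+1}$ with $\eta>0$. Then $H'\in L^2_0$ and $H=J(-H')$. By (2.1),

$$\int HF_{j+1}\,d\nu=-\langle H',f_j\rangle\lesssim\int_0^1\big(w^{\theta-1}|f_{j+1}|+t^{-j-1}w^{\theta-1-1/p}\big)|f_j|\,dy\lesssim t^{-2j-1}.$$

The last step is Hölder's inequality, which applies because $\theta>2/p$. Now let $\eta\downarrow0$. □

*Proof of Proposition 4.3.* *Step 1: the commutator as a bilinear form.* For $A,B\in W_\gamma$, Fubini's theorem gives

$$\int(A\,QB-B\,QA)\,d\nu'=\iint K_{\nu'}c(u,v)\,m_A(du)\,m_B(dv).$$

The integrals converge absolutely by (4.1) and (4.4). Apply this to $A+RA$ and $B+RB$. Since $Q(\mathrm{Id}+R)=R$, the integrand becomes $A\,RB-B\,RA$. By Lemma 4.2(a),

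$$\Big|\int(A\,RB-B\,RA)\,d\nu'\Big|\lesssim\|K_{\nu'}c\|_*\,\|A\|_{W_\gamma}\|B\|_{W_\gamma}. \tag{4.6}$$

For $\nu'=\nu$ the right side is zero. We shall write any $\Phi\in\mathcal V$ as such an integrand, up to a multiple of one fixed function.

*Step 2: the choice of $B$.* By Lemma 4.1 there is $x_0\in(0,\frac14)$, depending only on $\tau$ and $\rho$, with $\int_{2x_0}^{1-2x_0}w^2d\nu\ge\rho/8$. Let $B$ equal $1$ on $[2x_0,1-2x_0]$, vanish outside $I=[x_0,1-x_0]$, and be linear in between. Then $\int wB\,d\nu\gtrsim1$, and Lemma 4.2 gives

$$RB\gtrsim w,\qquad\|RB\|_{W_\theta}\lesssim1.$$

In particular, Lemma 4.2(c) applies with $E=RB$. Consider the Markov kernel

$$\Pi(u,dv)=\frac{\bar q(u,v)B(v)\,\nu(dv)}{RB(u)}\qquad\text{on }I.$$

We have $\bar q\gtrsim1$ on $I^2$, $RB\lesssim1$ and $\int B\,d\nu\gtrsim1$. So $\Pi$ satisfies Doeblin's condition with a constant depending only on $\tau$ and $\rho$. Let $\psi$ be a bounded function on $I$, and let $\kappa$ be its mean under the invariant law of $\Pi$. Then $h=\sum_{j\ge0}\Pi^j(\psi-\kappa)$ satisfies

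$$h-\Pi h=\psi-\kappa,\qquad\|h\|_\infty+|\kappa|\lesssim\|\psi\|_\infty. \tag{4.7}$$

*Step 3: the choice of $A$.* Let $\|\Phi\|_{\mathcal V}\le1$ and $A_0=\Phi/RB$. By Lemma 4.2, both $A_0$ and $RA_0$ have bounded norm in $W_\gamma$. Thus $\psi=RA_0/RB$ satisfies $|\psi|\lesssim1$ on $I$. Take $h$ and $\kappa$ from (4.7) and put $A=A_0+Bh$. On all of $(0,1)$,

$$A\,RB-B\,RA=\Phi-B\,RA_0+B\,RB\,(h-\Pi h)=\Phi-\kappa\,B\,RB. \tag{4.8}$$

It remains to bound $Bh$ in $W_\gamma$. Use Lemma 4.4 with $t=1$ and $1/p<\gamma$, noting that $F_1=q_1(\cdot,v)$. Together with (4.1) it gives

$$\|q_1(\cdot,v)\|_{W_\gamma}=\int w^\gamma|F_2|\,d\nu\lesssim1 .$$

Since $\nu(I)\lesssim1$, we obtain $\|Q(Bh)\|_{W_\gamma}\lesssim1$. The same then holds for $R(Bh)=(\mathrm{Id}+R)Q(Bh)$ and for $F=RA_0+R(Bh)$. As $B$ is piecewise linear and supported in $I$, it follows that $\|BF\|_{\mathcal V}\lesssim1$. By (4.7) we have $Bh=BF/RB-\kappa B$. Lemma 4.2(c) now shows $\|A\|_{W_\gamma}\lesssim1$.

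*Step 4: conclusion.* Integrate (4.8) against $\nu$ and use (4.6). This gives $\int\Phi\,d\nu=\kappa\int B\,RB\,d\nu$. Integration against $\nu'$ then yields

$$\Big|\int\Phi\,d(\nu'-a\nu)\Big|\lesssim\|K_{\nu'}c\|_*,\qquad a=\frac{\int B\,RB\,d\nu'}{\int B\,RB\,d\nu}.$$

The number $a$ does not depend on $\Phi$. □

The second main estimate leads from the scale measure to the copula at any lag.

**4.5 Proposition.** *Let $\nu,\nu'$ be admissible, and let $\nu$ have full support. For $0\le\lambda<1$ let $q^\lambda$ be the dual transition density of $\nu_\lambda=(1-\lambda)\nu+\lambda\nu'$. Then the kernels $c_t,c_t'$ of $\nu,\nu'$ satisfy*

$$c_t'(u,v)-c_t(u,v)=\int_0^1\!\int\Phi_\lambda\,d(\nu'-\nu)\,d\lambda,\qquad\Phi_\lambda(y)=\int_0^tq^\lambda_s(u,y)\,q^\lambda_{t-s}(y,v)\,ds. \tag{4.9}$$

*Moreover, with a universal constant,*

$$\|c_t'-c_t\|_\infty\lesssim t^{-1}\|\nu'-\nu\|_{\mathcal V'},\qquad t>0. \tag{4.10}$$

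*Proof.* Put $\Gamma=G_{\nu'}-G_\nu$, so that $G_{\nu_\lambda}=G_\nu+\lambda\Gamma$. First replace this operator by $G_{\nu_\lambda}+\eta\,\mathrm{Id}$ with $\eta>0$. The corresponding generator $L$ is bounded, and Duhamel's formula gives

$$\partial_\lambda P_t=\int_0^tLP_s\,\Gamma\,LP_{t-s}\,ds .$$

The part over $[t/2,t]$ is the adjoint of the part over $[0,t/2]$. Integration by parts turns the latter into

$$\Xi_\lambda=(\mathrm{Id}-P_{t/2})\,\Gamma\,(-LP_{t/2})-\int_0^{t/2}(\mathrm{Id}-P_s)\,\Gamma\,L^2P_{t-s}\,ds .$$

The functions $1-e^{-s/x}$ and $x^{-j}e^{-(t-s)/x}$ are continuous on $[0,\infty)$ and bounded uniformly in $0<s\le t/2$. So we may integrate over $\lambda$ and let $\eta\downarrow0$. This gives $P'_t-P_t=\int_0^1(\Xi_\lambda+\Xi_\lambda^*)\,d\lambda$, with $\Xi_\lambda$ now built from $\nu_\lambda$.

Fix $\lambda<1$. Let $F_{j,s}$ denote the function $F_j$ of Lemma 4.4 for $\nu_\lambda$, the point $v$ and the time $s$. Put

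$$\ell_s=J(\mathrm{Id}-P_s)e_u=k(u,\cdot)-c^\lambda_s(u,\cdot)=\int_0^sq^\lambda_{s'}(u,\cdot)\,ds' .$$

By (2.1),

$$\langle e_u,\Xi_\lambda e_v\rangle=\int\Big(\ell_{t/2}F_{1,t/2}-\int_0^{t/2}\ell_sF_{2,t-s}\,ds\Big)\,d(\nu'-\nu). \tag{4.11}$$

Undoing the integration by parts at each point $y$, and adding the adjoint term, proves (4.9).

For (4.10) it suffices, by (4.11), to show

$$\|\ell_sF_{j,t-s}\|_{\mathcal V}\lesssim t^{-j},\qquad j=1,2,\quad0<s\le t/2 .$$

Write $\ell=\ell_s$ and $F_j=F_{j,t-s}$. Proposition 2.2 gives

$$0\le\ell\le w,\qquad|\ell'|\le2,\qquad\int|\ell''|\le2,\qquad\int\ell\,d\nu_\lambda\le s .$$

In particular $\ell F_j=o(w)$. We expand

$$(\ell F_j)''=F_j\,\ell''-2\ell'f_j\,dy-\ell F_{j+1}\,\nu_\lambda$$

and use Lemma 4.4 with $p>2/\theta$. The first term contributes at most $2\sup w^{\theta-1}|F_j|\lesssim t^{-j}$ to the norm. The second contributes at most $4\int w^{\theta-1}|f_j|\,dy\lesssim t^{-j}$. For the third we use $w^{\theta-1}\ell^2\le\ell$ and the Cauchy–Schwarz inequality:

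$$\int w^{\theta-1}\ell\,|F_{j+1}|\,d\nu_\lambda\le\Big(\int\ell\,d\nu_\lambda\Big)^{1/2}\Big(\int w^{\theta-1}F_{j+1}^2\,d\nu_\lambda\Big)^{1/2}\lesssim t^{1/2}\,t^{-j-1/2}. \qquad\square$$

The sign autocorrelation fixes the factor left open in Proposition 4.3.

**4.6 Proposition.** *There is $\delta_0>0$, depending only on $\tau$ and $\rho$, with the following property. Let $X\in\mathcal D$, let $\nu'$ be admissible with $\int w^2d\nu'\ge1$, and let $\hat r\in\mathbb R$. Suppose*

$$\|K_{\nu'}c\|_*+|\hat r-r_\nu(1)|\le\delta\le\delta_0 .$$

*Then exactly one $\lambda>0$ solves $r_{\lambda\nu'}(1)=\hat r$, and $\|\lambda\nu'-\nu\|_{\mathcal V'}\lesssim\delta$.*

*Proof.* Take $a$ from Proposition 4.3. Since $w^2\in\mathcal V$, we have $1\le a\int w^2d\nu+O(\delta)$. Hence $a\gtrsim1$ if $\delta_0$ is small, and $\nu^\sharp=\nu'/a$ satisfies $\|\nu^\sharp-\nu\|_{\mathcal V'}\lesssim\delta$. By (4.10), $|r_{\nu^\sharp}-r_\nu|\lesssim\delta$ on $[\frac12,2]$.

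The function $r_\nu$ is the Laplace transform of a probability measure on $[1/\tau,\infty)$. Thus $r_\nu(2)\ge r_\nu(1)^2\ge\rho^2$, and $\frac d{dt}r_\nu(t)\le-\rho^2/\tau$ on $[\frac12,2]$. For small $\delta_0$ the intermediate value theorem yields $t_*$ with $r_{\nu^\sharp}(t_*)=\hat r$ and $|t_*-1|\lesssim\delta$. It is unique because $r_{\nu^\sharp}$ is strictly decreasing.

Since $r_{\nu^\sharp/t}(1)=r_{\nu^\sharp}(t)$, the solution is $\lambda\nu'=\nu^\sharp/t_*$. The claim follows from $\|\nu\|_{\mathcal V'}\lesssim1$. □

*Proof of Theorem 3.2.* Let $\nu',c'$ belong to $X'$ and put $\varepsilon=\|c-c'\|_*$. Since $K_{\nu'}c'=0$, inequality (4.3) gives $\|K_{\nu'}c\|_*\lesssim\varepsilon$. If $\varepsilon$ is small, apply Proposition 4.6 to $4\nu'/\rho$ and $\hat r=r_{\nu'}(1)$. By uniqueness the calibrated measure is $\nu'$ itself, so $\|\nu'-\nu\|_{\mathcal V'}\lesssim\varepsilon$. For larger $\varepsilon$ this inequality holds because its left side is bounded on $\mathcal D$. Now use (4.10). □

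The only stochastic ingredient is a weighted bound for the empirical copula. Let $\hat M$ be the empirical distribution function of the observations.

**4.7 Proposition.** *Uniformly over $\mathcal D$,*

$$\mathbb E\|c^N-c\|_*^2+\mathbb E\|\hat M-M\|_\infty^2\lesssim n^{-1}.$$

*Proof.* *Step 1: known margins.* Let $H$ be the empirical distribution function of the $n$ pairs $(Y_0,Y_1),\dots,(Y_{N-1},Y_N),(Y_N,Y_0)$. Put $C=C_1$ and $\alpha=\sqrt n(H-C)$, and regard $\alpha$ also as a signed measure.

We use Theorem 1.1 of (Jiang, Sun, and Fan 2018). Let $(U_i)$ be a stationary Markov chain whose transition operator has norm at most $\varkappa<1$ on centred square-integrable functions. If $f$ is centred with $|f|\le1$ and variance $V$, then

$$\mathbb P\Big(\Big|\sum_{i=1}^mf(U_i)\Big|>x\Big)\le2\exp\Big(-\frac{(1-\varkappa)x^2}{4mV+10x}\Big).$$

This applies with $\varkappa=e^{-1/\tau}$ to the chains $(Y_{2i},Y_{2i+1})_i$ and $(Y_{2i+1},Y_{2i+2})_i$. The last pair contributes at most $n^{-1/2}$ to $\alpha$.

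Let $i_0=\lceil\log_2n\rceil$. A dyadic rectangle $D$ with sides $2^{-i}$ and $2^{-j}$, where $i,j\le i_0$, has probability at most $2^{-(i\vee j)}$. Hence $\|\alpha(D)\|_{L^p(\mathbb P)}\lesssim2^{-(i\vee j)/2}$ for each $p<\infty$. Let $m_{ij}$ be the maximum of $|\alpha(D)|$ over these $2^{i+j}$ rectangles. Then $\|m_{ij}\|_{L^{16}(\mathbb P)}\lesssim2^{-3(i\vee j)/8}$, and

$$\xi=1+\sum_{i,j\le i_0}2^{(i\vee j)/3}m_{ij}\qquad\text{satisfies}\quad\mathbb E\xi^{16}\lesssim1 .$$

An interval with endpoints in $2^{-i_0}\mathbb Z$ is a disjoint union of dyadic intervals, at most two of each length. Rounding one argument of $\alpha$ to this grid changes $\alpha$ by at most $m_{i_00}+m_{0i_0}+\sqrt n\,2^{-i_0}$. Therefore, for all $u,u',v$,

$$|\alpha(u,v)-\alpha(u',v)|+|\alpha(v,u)-\alpha(v,u')|\lesssim\xi\,(|u-u'|+n^{-1})^{1/3}. \tag{4.12}$$

With $v=1$ and $u'=0$ this proves the assertion on $\hat M$.

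*Step 2: ranks.* Let $u=i/n\le\frac12$ and $v=j/n$ be interior grid points. Let $\hat u=Y_{(i)}$ and $\hat v=Y_{(j)}$ be the corresponding order statistics. Then

$$(c^N-c)(u,v)=n^{-1/2}\alpha(\hat u,\hat v)+\big(C(\hat u,\hat v)-C(u,\hat v)\big)+\big(C(u,\hat v)-C(u,v)\big). \tag{4.13}$$

We have $v-\hat v=n^{-1/2}\alpha(1,\hat v)$ and $\alpha(1,0)=\alpha(1,1)=0$. So (4.12) gives

$$|\hat v-v|\lesssim\xi n^{-1/2}\big(w(\hat v)+n^{-1}\big)^{1/3}, \tag{4.14}$$

and likewise for $\hat u$. In particular $\hat u+n^{-1}\lesssim u+\xi n^{-1/2}\lesssim\xi u^{1/2}$. Since $\alpha(0,\cdot)=0$ and $C$ is $1$-Lipschitz, the first two terms in (4.13) are $O(\xi^{4/3}n^{-1/2}u^{1/6})$.

For the third term, Lemma 4.2(a) gives $\|c(u,\cdot)\|_{W_{1/3}}\le u^{1/3}$. Hence $|\partial_yC(u,y)|\lesssim(u/w(y))^{1/3}$ by (4.4). By concavity of $w$, the integral of $w^{-1/3}$ between $v$ and $\hat v$ is at most

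$$\tfrac32\,|\hat v-v|\,\big(w(v)\vee w(\hat v)\big)^{-1/3}.$$

By (4.14) and $w(v)\ge1/(2n)$, the third term is thus $O(\xi n^{-1/2}u^{1/3})$.

The case $u>\frac12$ follows by passing to $-X\in\mathcal D$, and the two arguments may be exchanged. After enlarging $\xi$ accordingly, we have on the grid

$$|c^N-c|(u,v)\lesssim\xi^{4/3}n^{-1/2}\big(w(u)\wedge w(v)\big)^{1/6}\le\xi^{4/3}n^{-1/2}w(u)^\gamma w(v)^\gamma .$$

*Step 3: interpolation.* Let $\bar c$ be the bilinear interpolation of $c$ from the grid. By concavity of $w^\gamma$, the last bound holds everywhere for $c^N-\bar c$. By Proposition 2.2,

$$0\le c-\bar c\le\min\{2/n,\,w(u),\,w(v)\}\lesssim n^{-5/6}w(u)^\gamma w(v)^\gamma .$$

Thus $\|c^N-c\|_*\lesssim\xi^{4/3}n^{-1/2}$. □

*Proof of Theorem 3.3.* We may assume that $n$ exceeds a constant depending on $\tau$ and $\rho$, since otherwise $\zeta=1$ will do. Put $\eta=\|c^N-c\|_*+n^{-1/2}$.

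*Step 1: a feasible measure.* Restrict $\nu$ to $[1/n,1-1/n]$ and move all mass to the nearest grid point. The resulting measure $\nu^\circ$ has $[\nu^\circ]\le2[\nu]$. If $|\varphi|\le w^2$ and $|\varphi'|\le4w$, the dyadic decomposition in Lemma 4.1 gives

$$\Big|\int\varphi\,d(\nu^\circ-\nu)\Big|\lesssim\int_{\{w\le1/n\}}w^2d\nu+\frac1n\int_{\{w\ge1/(2n)\}}w\,d\nu\lesssim\frac{\log n}n .$$

This applies to $w^2$ and, by Proposition 2.2, to the integrand of $K_\nu c(u,v)=0$. Hence

$$\nu'=\frac8\rho\,\nu^\circ+n^{-2}\sum_{j=1}^{n-1}\delta_{j/n}$$

is feasible, with $[\nu']\lesssim1$ and $\|K_{\nu'}c\|_\infty\lesssim n^{-1}\log n$. At interior grid points $w(u)^\gamma w(v)^\gamma\gtrsim n^{-1/6}$. By (4.3), the criterion (3.1) at $\nu'$ is therefore $O(\eta)$.

*Step 2: two-dimensional laws.* By minimality, $\|K_{\tilde\nu}c^N\|_*\lesssim\eta$ and $[\tilde\nu]\lesssim\sqrt n\,\eta$. Using (4.3) again, together with $\sqrt n\,\eta\ge1$, we find

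$$\delta:=\|K_{\tilde\nu}c\|_*+\big|4c^N(\tfrac12,\tfrac12)-r_\nu(1)\big|\lesssim\sqrt n\,\eta^2 .$$

Proposition 4.7 gives $\mathbb E\delta\lesssim n^{-1/2}$. Let $\hat c_t$ be the kernel belonging to $\hat\nu$. If $\delta\le\delta_0$, then $\|\hat\nu-\nu\|_{\mathcal V'}\lesssim\delta$ by Proposition 4.6, and (4.10) applies. If $\delta>\delta_0$, we use $\|\hat c_t-c_t\|_\infty\le1$. In both cases

$$\|\hat c_t-c_t\|_\infty\lesssim\delta\,(1+t^{-1})\qquad\text{for all }t>0. \tag{4.15}$$

*Step 3: several times.* Let $\chi_i$ denote multiplication by $\mathbf 1_{(0,\hat M(x_i))}$ and put $s_i=t_{i+1}-t_i$. Then

$$\hat{\mathbb P}(\hat X_{t_i}\le x_i,\ i\le m)=\langle1,\chi_1\hat P_{s_1}\chi_2\cdots\hat P_{s_{m-1}}\chi_m1\rangle .$$

The same expression with $P$ in place of $\hat P$ differs from $\mathbb P(X_{t_i}\le x_i,\ i\le m)$ by at most $m\|\hat M-M\|_\infty$.

Exchange the operators one at a time. Each exchange produces a term $\langle f,(\hat P_{s_i}-P_{s_i})g\rangle$. Both $P_t$ and the birth–death semigroup preserve monotonicity, so $f$ and $g$ are nonincreasing with values in $[0,1]$. They are thus mixtures of indicators $\mathbf 1_{(0,u)}$, and the term is at most $\|\hat c_{s_i}-c_{s_i}\|_\infty$ in absolute value. By (4.15) the theorem holds with $\zeta$ a constant multiple of $\delta+\|\hat M-M\|_\infty$. □

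*Proof of Theorem 3.4.* The upper bound follows from Theorem 3.3 with $m=2$ and the trivial bound $1$. For the lower bound we use two wells separated by a barrier, and vary the speed inside the wells.

*Step 1: the hypotheses.* Choose $\tau'<\tau$ with $\rho<e^{-1/\tau'}$. For the measure $4\tau'\delta_{1/2}$, the operator (2.1) is $\tau'$ times the projection onto the span of $e_{1/2}$. Its norm is $\tau'$, and its sign autocorrelation at lag $1$ is $e^{-1/\tau'}$. Both quantities are continuous in the operator norm, and $y\mapsto e_y$ is continuous in $L^2$.

Hence there are $\lambda_0\in(0,1)$ and a measure $\nu_*$ of mass $4\tau'$, with a smooth density supported in $[\frac38,\frac58]$, such that

$$\nu^\lambda=\nu_*+\lambda\,dy,\qquad0<\lambda\le\lambda_0,$$

are scale measures of reflected diffusions $X=Y$ in $\mathcal D$.

*Step 2: the samples are close.* We first show that the transition densities $p^\lambda_1$ of these diffusions are bounded below, uniformly in $\lambda$. The argument for (4.5) applies to $Y$ as well, and $p_s^\lambda(\frac12,\frac12)=\int p^\lambda_{s/2}(\frac12,y)^2dy\ge1$. It therefore suffices to bound from below the probability that $Y$ hits $\frac12$ before time $\frac13$. The worst starting points are $0$ and $1$.

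In natural scale, $Y$ is a time-changed reflected Brownian motion on an interval of length at most $4\tau+1$, with a speed measure of mass one. The hitting time is thus at most a fixed multiple of the maximal Brownian local time accumulated until the hit. By the first Ray–Knight theorem (Revuz and Yor 1999, Chapter XI), these local times, read from the target point, form a two-dimensional squared Bessel process started at $0$. On an interval of length $4\tau+1$ this process stays below any given positive level with positive probability. Hence $p^\lambda_1\gtrsim1$.

The function $e^{-1/x}$ is $1$-Lipschitz on $[0,\infty)$. Expansion in the two eigenbases gives, for the Hilbert–Schmidt norm,

$$\|P_1^\lambda-P_1^{\lambda'}\|_{HS}\le\|G_{\nu^\lambda}-G_{\nu^{\lambda'}}\|_{HS}=|\lambda-\lambda'|\Big(\sum_{j\ge1}(\pi j)^{-4}\Big)^{1/2}.$$

The Kullback–Leibler divergence of the two samples is consequently at most

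$$N\iint\frac{(p_1^\lambda-p_1^{\lambda'})^2}{p_1^{\lambda'}}\lesssim N(\lambda-\lambda')^2. \tag{4.16}$$

*Step 3: the targets are separated.* On $(\frac18,\frac38)$ the dual diffusion of $\nu^l$ has the generator $l^{-1}d^2/dy^2$. Its transition density dominates the density $q^\circ$ of the process killed on leaving this interval. The Chapman–Kolmogorov equation and the first Dirichlet eigenfunction give

$$\int_0^t\!\!\int q_s^\circ(\tfrac14,y)\,q^\circ_{t-s}(y,\tfrac14)\,dy\,ds=\frac tl\,q_t^\circ(\tfrac14,\tfrac14)\ge\frac{8t}{l^2}\,e^{-16\pi^2t/l}.$$

For $l\in[\lambda_0t/2,\lambda_0t]$ the right side is $\gtrsim1/t$. By (4.9), any $\lambda<\lambda'$ in this range satisfy

$$F_t^{\lambda'}(\tfrac14,\tfrac14)-F_t^\lambda(\tfrac14,\tfrac14)\gtrsim(\lambda'-\lambda)/t .$$

Take $\lambda=\lambda_0t/2$ and $\lambda'=\lambda+\min\{\lambda_0t/2,N^{-1/2}\}$. The divergence (4.16) is then bounded, while the targets differ by at least a multiple of $\min\{1,(t\sqrt N)^{-1}\}$. If two laws have divergence at most $d$, every test between them errs with probability at least $e^{-d}/4$ under one of them (Tsybakov 2009, Theorem 2.2). This proves the lower bound. □
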